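# Perfect simulation for large subcritical percolation clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational $p<p_c$ for bond or site percolation on $\mathbb Z^d$. The probability that the cluster of the origin has $P$ vertices is exponentially small. We draw this cluster exactly, conditionally on having $P$ vertices or at least $P$ vertices, in expected time polynomial in $P$. We also estimate the two probabilities with relative error $\varepsilon$ in expected time polynomial in $P$ and $1/\varepsilon$. The degrees of the polynomials depend on $p$ and $d$. The same holds on Cayley graphs of groups which map onto $\mathbb Z$ and have a polynomial-time word problem.

## 1 Introduction

Let $\Gamma$ be a group with identity $o$ and a finite, ordered, symmetric generating set $S\not\ni o$. We set $\Delta=|S|$. We suppose that there is a nonzero homomorphism $H:\Gamma\to\mathbb Z$, called the height, and that equality of two words can be tested in polynomial time. The main example is $\mathbb Z^d$.

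Each edge $\{x,xs\}$ is open with probability $p$, independently, where $p\in(0,p_c)$ is a fixed rational. Let $\mathcal C$ be the open cluster of $o$, seen as a graph, and $|\mathcal C|$ its number of vertices. We set
$$T_m=\mathbb P(|\mathcal C|\ge m),\qquad Z_m=\mathbb P(|\mathcal C|=m).$$
The only result on percolation that the proofs take from elsewhere is that, for bond or site percolation on a transitive graph with $p<p_c$,
$$T_m\le Ce^{-cm}\tag{1.1}$$
([Men86, AB87, AN84] for $\mathbb Z^d$, [AV08] in general). Throughout, constants and polynomials may depend on $\Gamma$, $S$ and $p$.

We explore $\mathcal C$ by depth-first search from $o$. At a vertex $x$, the search takes the elements $s\in S$ in order. If $xs$ is undiscovered, it reads the edge $\{x,xs\}$. If this edge is open, $xs$ is discovered, becomes a child of $x$, and is searched completely before the next $s$ is taken. No edge is read twice.

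The *record of length $m$* is the list of edges read, with their states, at the moment the $m$-th vertex is discovered ($o$ is the first). Given the record, the unread edges keep their original law. To draw $\mathcal C$ given $|\mathcal C|\ge P$, it is therefore enough to draw from
$$\pi(\rho)=\mathbb P(\rho)/T_P,\qquad \rho\text{ a record of length }P.$$
This is a Feynman–Kac law on a path space. The Markov chain is the growing record, and the potential is the indicator that the search is still running.

**Theorem 1.1.** *Under the assumptions above, for bond or site percolation, there are algorithms using fair random bits with the following properties.*

1. *Given $P$, the first returns a cluster whose law is exactly $\mathbb P(\mathcal C\in\cdot\mid|\mathcal C|\ge P)$, or exactly $\mathbb P(\mathcal C\in\cdot\mid|\mathcal C|=P)$, as requested. Its expected number of bit operations is polynomial in $P$.*
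2. *Given $P$ and $\varepsilon\in(0,1)$, the second estimates $T_P$ and $Z_P$ with relative error at most $\varepsilon$, with probability at least $3/4$. Its expected time is polynomial in $P$ and $1/\varepsilon$.*

The algorithms contain constants derived from (1.1). The degrees we obtain are large and are not uniform as $p\uparrow p_c$. The subcritical range is the difficult one for $\pi$: on $\mathbb Z^d$ with $p\ge p_c$, $T_P$ is at least an inverse polynomial [Ham57] and plain rejection suffices.

Andrieu, Chopin, Doucet and Rubenthaler [ACDR12] draw exactly from Feynman–Kac path laws by comparing a branching system, tuned by a pilot run, with the same system conditioned to contain a given path. Polynomial costs were proved for other perfect samplers in [LDŁ14, DDR20], under uniform bounds on how much the future weight depends on the present state. No such bound is available here, because the prospects of a record depend on how many unread edges it has left. Branching along the growth of a cluster is used in practice [HNG05] without a complexity guarantee, and the evidence in [SD05] is that independent branching has stretched exponential cost for branched polymers. We know of no earlier polynomial bound for the problems of Theorem 1.1, even for approximate sampling.

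We keep the pilot run and the conditional system of [ACDR12], but each particle has two parents, as in divide-and-conquer sequential Monte Carlo [LJN+17]. The second moment is bounded by summing over common subtrees, an argument of Meel and de Colnet for context-free languages [MC26].

These tools are not enough, because a percolation cluster attracts itself. Two branches lying side by side share closed edges, which multiplies the weight by a factor exponential in the number of contacts. Section 2 deals with this. A cluster whose two parts have many contacts can be rebuilt from two independent clusters of *larger* total size. Such clusters are therefore rare, and they can be drawn exactly by a recursion. Section 3 builds the branching system for the remaining clusters, and Section 4 combines the two.

## 2 Densities of spliced searches

### 2.1 Description of a spliced search

The discovered vertices of a record $\rho$ of length $m$ form a rooted tree $V(\rho)$. We count a vertex among its own descendants. For an integer $1\le b<m$,
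$$\text{some vertex other than $o$ has between $b/\Delta$ and $b$ descendants.}\tag{2.1}$$
Indeed, start at $o$ and move to a child with the most descendants until their number is at most $b$.

Fix $2\le i\le m$ and let $x$ be the $i$-th vertex discovered. The *inner side* $V''$ is the set of descendants of $x$. The *outer side* is $V'=V(\rho)\setminus V''$. A reading is *inner* if it is made after the discovery of $x$ and before the search from $x$ is complete. The other readings are *outer*. An edge is *spare* for a side if it has exactly one endpoint in that side and is not the object of a reading of that side.

Let $\omega',\omega''$ be independent percolation configurations. The *search spliced at $i$* answers an outer reading of $e$ with $\omega'(e)$, and an inner reading with $\omega''(x^{-1}e)$. In the same way, the state of a spare edge $e$ means $\omega'(e)$ for the outer side and $\omega''(x^{-1}e)$ for the inner side.

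**Lemma 2.1.** *The spliced search has record $\rho$ with probability $\mathbb P(\rho)$. On this event,*
$$V'\subset\mathcal C(\omega'),\qquad x^{-1}V''\subset\mathcal C(\omega'').$$
*Given this event, the spare edges of either side are open independently with probability $p$.*

*Proof.* The event prescribes one coordinate of $(\omega',\omega'')$ for each reading in $\rho$. These coordinates are distinct, and they differ from those of the spare edges. The tree edges inside $V'$ come from outer readings, and those inside $V''$ from inner readings. ∎

This exchange of coordinates is the mechanism behind the van den Berg–Kesten inequality [BK85]; see [Gla24] for versions with decision trees.

### 2.2 Tails of the cluster size

We set $a=p(1-p)^\Delta$. An *animal* is a finite connected subgraph $A$ containing $o$. Its weight is $w(A)=\mathbb P(\mathcal C=A)$. It has a factor $p$ for each edge of $A$, and a factor $1-p$ for each other edge with an endpoint in $A$.

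**Lemma 2.2.** *There are an integer $C_0$ and a constant $c>0$ such that, for $j,k,m\ge1$ and $b\ge0$:*

*(a) $Z_{m+1}\ge aZ_m$, $T_{m+1}\ge aT_m$ and $pZ_jZ_k\le kZ_{j+k}$;*

*(b) $T_m\le(2m)^{C_0}Z_m$;*

*(c) if $j+k=m+b$, then $T_jT_k\le(j+k)^{C_0}e^{-cb}\,T_m$.*

*Proof.* (a) This is the concatenation argument of [KS78]. Fix $s\in S$ with $H(s)>0$. For an animal $A$, choose a highest vertex $y$. Adding the vertex $ys$ and the edge $\{y,ys\}$ multiplies the weight by at least $a$. The map is injective, since the new vertex is the unique highest one. This gives the first inequality, and the second follows by summation.

Now let $A,B$ have $j,k$ vertices. Translate $B$ so that a chosen lowest vertex lands on $ys$, and join it to $y$. The result has weight at least $p\,w(A)w(B)$. Its $j$ lowest vertices determine $A$, and the others determine $B$ up to $k$ choices of root. This gives the third inequality.

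(b) By Lemma 2.1, the records of length $n$ whose $i$-th vertex has $k$ descendants have total probability at most $T_{n-k}T_k$. With (2.1) and (1.1) we get, for $1\le b<n$,
$$T_n\le n^2\max_{b/\Delta\le k\le b}T_{n-k}T_k\le Cn^2e^{-cb}\,T_{n-b}.\tag{2.2}$$
Choose an integer $b\ge1$ with $b=O(\log 2m)$ and $Cm^2e^{-cb}\le1/2$. If $b<m$, then
$$T_m\le T_{m-b}-T_m=Z_{m-b}+\dots+Z_{m-1}\le b\,a^{-b}Z_m.$$
If $b\ge m$, then $Z_m\ge a^bZ_1$. Both cases give (b).

(c) By (a) and (b), $T_jT_k\le (j+k)^{C}T_{j+k}$. If $b\geq1$, we then apply (2.2) with $n=j+k$. It remains to enlarge $C_0$. ∎

### 2.3 Regular and irregular records

From now on $P\ge2$, and records have length at most $P$. We set
$$\kappa=8/a,\qquad \eta=\frac1{2000\,\kappa^4P^2},\qquad \ell=C_1\lceil\log_2P\rceil.$$
By Lemma 2.2(c), the positive integer $C_1$ can be chosen independently of $P$ so that
$$T_jT_k\le\eta\,T_m\qquad(j,k,m\le P,\ j+k=m+\ell).\tag{2.3}$$
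We also set
$$f=\lceil8\Delta\ell/p\rceil,\qquad L_0=2f+4\Delta^2\ell,\qquad L=(\Delta+1)L_0.$$
These three numbers are $O(\log P)$. Let $\beta$ be the probability that a binomial variable with parameters $(f,p)$ is at least $\Delta\ell$. By Chebyshev's inequality, $\beta\ge1/2$.

**Definition 2.3.** A record is *irregular* if, for some $i$, both sides have at least $2\ell$ vertices and one side has at least $f$ spare edges. Otherwise it is *regular*.

A *contact* between two disjoint vertex sets is an edge of the Cayley graph, open or closed, with one endpoint in each. Let $u(\rho)$ be the number of unread edges with exactly one endpoint in $V(\rho)$.

**Lemma 2.4.** *If $\rho$ is regular, then $u(\rho)\le L_0$, and for every $i$ the two sides have at most $L_0$ contacts.*

*Proof.* A contact is read at most once, so it is spare for at least one side. If both sides have at least $2\ell$ vertices, there are thus fewer than $2f$ contacts. Otherwise there are at most $2\Delta\ell$.

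Let $m$ be the length of $\rho$. If $m<4\Delta\ell$, then $u(\rho)\le4\Delta^2\ell$. Otherwise, (2.1) with $b=2\Delta\ell$ gives two sides with at least $2\ell$ vertices each. Every edge counted by $u(\rho)$ is spare for one of them, so $u(\rho)<2f$. ∎

A *type* for the length $m$ is a triple $\xi=(i,k,\sigma)$ with $2\le i\le m$, $2\ell\le k\le m-2\ell$ and $\sigma\in\{\text{outer},\text{inner}\}$. There are at most $2P^2$ types. We attach to $\xi$ the lengths
$$(m',m'')=\begin{cases}(m-k+\ell,\ k)&\text{if }\sigma=\text{outer},\\ (m-k,\ k+\ell)&\text{if }\sigma=\text{inner}.\end{cases}$$
They satisfy
$$m'+m''=m+\ell,\qquad 2\ell\le m',m''\le m-\ell.\tag{2.4}$$
The type of an irregular record is given by the first pair $(i,\sigma)$ that satisfies Definition 2.3, with $k=|V''|$.

For an irregular record $\rho$ of type $(i,k,\sigma)$, let $F_\rho$ be the event that

- the search spliced at $i$ has record $\rho$, and
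- at least $\Delta\ell$ of the first $f$ spare edges of the side $\sigma$ are open.

Here spare edges are ordered by the discovery time of their endpoint in the side, then by the order of $S$.

**Lemma 2.5.** *We have $\mathbb P(F_\rho)=\beta\,\mathbb P(\rho)$ and*
$$F_\rho\subset\{|\mathcal C(\omega')|\ge m'\}\cap\{|\mathcal C(\omega'')|\ge m''\}.$$
*The irregular records of length $m$ have total probability at most $T_m/10$.*

*Proof.* The equality follows from Lemma 2.1. The $\Delta\ell$ open spare edges lead to at least $\ell$ distinct vertices outside the side $\sigma$. They add $\ell$ vertices to the corresponding cluster, which gives the inclusion.

For records of one type, the events $F_\rho$ are disjoint. By (2.3), these records have total probability at most $T_{m'}T_{m''}/\beta\le2\eta T_m$. We then sum over the types. ∎

## 3 Densities of two-parent branching systems

### 3.1 Thin animals

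Let $D$ be an animal with at least two vertices, and let $s$ be the first element of $S$ such that $\{o,s\}$ is an edge of $D$. Let $B$ be the component of $s$ after deleting the vertex $o$. Let $A$ be the subgraph of $D$ induced on the vertices outside $B$.

We call the animals $A$ and $s^{-1}B$ the *parents* of $D$. Together with the set of edges of $D$ from $o$ to $B$, they determine $D$. The search trees of $A$ from $o$ and of $B$ from $s$ are restrictions of the search tree of $D$.

The *pieces* of $D$ are $D$ itself and, recursively, the pieces of $A$ and of $B$, left in place. An animal with $m$ vertices has $2m-1$ pieces. By induction, a piece consists of a vertex $x$, its root, together with all descendants of a final segment of the children of $x$.

**Definition 3.1.** An animal $D$ is *thin* if every piece $Q$ has at most $L$ contacts with $D\setminus Q$.

The parents of a thin animal are thin. Each contact between $A$ and $B$ contributes $(1-p)^2$ to the product of the weights of the parents, and at most $1$ to $w(D)$. So, for thin $D$,
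$$w(D)\le(1-p)^{-2L}\,w(A)\,w(s^{-1}B).\tag{3.1}$$

We set
$$K=\big\lceil P(2P)^{C_0}(1-p)^{-2L-\Delta}\big\rceil,\qquad N=\lceil10^4\kappa^3\rceil PK^2.$$
Both are bounded by polynomials in $P$.

For an animal $D$ with $m$ vertices, let $\rho(D)$ be its record of length $m$. We define
$$\varphi(D)=(1-p)^{-u(\rho(D))}\,\mathbf 1\{\rho(D)\text{ is regular}\}.$$
A piece is a set of descendants with at most $\Delta$ sets of descendants removed. So Lemma 2.4 shows that $\varphi$ is supported on thin animals and that $\varphi\le K$. Given a record $\rho$ of length $m$, the cluster has exactly $m$ vertices if and only if the $u(\rho)$ unread edges leaving $V(\rho)$ are closed. Hence
$$\sum_{|D|=m,\ \rho(D)=\rho}w(D)\varphi(D)=\mathbb P(\rho)\qquad(\rho\text{ regular}).\tag{3.2}$$

**Lemma 3.2.** *Let $A_1,\dots,A_r$ be animals with $k_1,\dots,k_r$ vertices. Consider the thin animals $D$ with $m\le P$ vertices that have disjoint pieces $Q_i=x_iA_i$, with roots $x_i$. Their total weight is at most*
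$$T_m\prod_{i=1}^r\frac{K\,w(A_i)}{T_{k_i}}.$$

*Proof.* Delete from $D$ all vertices of the $Q_i$ except the roots. The deleted set is closed under taking descendants. What remains is thus an animal $R$ with $n=m-\sum_i(k_i-1)$ vertices, which contains the $x_i$.

Fix $R$ and $x_1,\dots,x_r$. This fixes the vertex set of $D$. We assign edges as follows.

- To $Q_i$ we assign the edges meeting $Q_i$, except its contacts with $D\setminus Q_i$. At most $L$ edges are left out.
- To $R$ we assign the edges meeting $R$, except those already assigned and those leading to $D\setminus R$. An edge left out either meets some $x_i$ or is a contact of some $Q_i$. At most $r(\Delta+L)$ edges are left out.

The assigned sets are disjoint. The event $\{\mathcal C=D\}$ forces each assigned edge to have the state it has in $Q_i$, respectively in $R$. Every edge left out has exactly one endpoint in the graph concerned, so it contributes $1-p$ to the weight of that graph. The disjoint events $\{\mathcal C=D\}$ therefore have total probability at most
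$$(1-p)^{-r(2L+\Delta)}\,w(R)\prod_iw(A_i).$$

There are at most $P^r$ choices of roots in $R$, and $\sum_Rw(R)\le T_n$. Finally, $r$ applications of Lemma 2.2(c) with $b=1$ give $T_n\prod_iT_{k_i}\le(2P)^{rC_0}T_m$. ∎

### 3.2 Description of the branching system

A *tuning* is a sequence of positive rationals $t_1=1,t_2,\dots,t_n$ with $n\le P$. It is *accurate* if all ratios $T_m/t_m$ lie in $[1/2,2]$, and *tolerable* if they lie in $[1/\kappa,\kappa]$. It is *admissible* if, for all indices in range,
$$t_jt_k\le\kappa^3P^{C_0}\,t_{j+k},\qquad t_jt_k\le\kappa^3\eta\,t_{j+k-\ell}.\tag{3.3}$$
Admissibility can be checked. Tolerable tunings are admissible, by Lemma 2.2(c) and (2.3).

A *particle* $v$ consists of an integer interval $I\subset[1,n]$, a thin animal $D_v$ with $|I|$ vertices, and a label in $\{1,\dots,N\}^I$. If $|I|\ge2$, let $A,B$ be the parents of $D_v$, with $j$ and $k$ vertices. The parents of $v$ are the particle with animal $A$ on the first $j$ points of $I$ and the particle with animal $B$ on the last $k$ points, with the restricted labels. The *ancestors* of $v$ are $v$, its parents, their parents, and so on.

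Each particle has an independent coin. It succeeds with probability $w(\{o\})$ if $|I|=1$, and otherwise with probability
$$\frac{t_jt_k}{N\,t_{j+k}}\cdot\frac{w(D_v)}{w(A)w(B)}.$$
For an admissible tuning this is at most $\kappa^3K/N\le1$, by (3.1). For other tunings we truncate it at $1$.

A particle is *alive* if the coins of all its ancestors succeed. The two parents of a particle have no common ancestor. By induction, for an admissible tuning and $|I|=m$,
$$\mathbb P(v\text{ alive})=\frac{w(D_v)}{t_mN^{m-1}}.\tag{3.4}$$
For a function $\psi\geq0$ on animals, let $N_I(\psi)$ be the sum of $\psi(D_v)$ over the living particles on $I$. Let $w_m(\psi)$ be the sum of $w\psi$ over thin animals with $m$ vertices. There are $N^m$ labels, so
$$\mathbb E\,N_I(\psi)=\frac N{t_m}\,w_m(\psi).\tag{3.5}$$

To simulate the system, we treat the intervals by increasing length. For each pair of living particles on adjacent intervals, we list their at most $2^\Delta$ possible children and toss the coins of these children.

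### 3.3 The conditional system

Conditioning on a particle $v$ being alive amounts to forcing the coins of its ancestors to succeed. So the conditional system is simulated in the same way. It plays the part of the conditional forest of [ACDR12].

**Lemma 3.3.** *Suppose that the tuning is tolerable. For every particle $v$, every interval $I$ of length $m$ and every $0\le\psi\le K$,*
$$\mathbb E[N_I(\psi)\mid v\text{ alive}]\le\frac N{t_m}\Big(w_m(\psi)+\frac{T_m}{1000}\Big).$$

*Proof.* Let $v'$ be a particle on $I$. Let $y_1,\dots,y_r$ be the common ancestors of $v$ and $v'$ whose intervals are maximal. These intervals are disjoint, and the $y_i$ correspond to disjoint pieces of $D_{v'}$. By independence of the coins,
$$\mathbb P(v'\text{ alive}\mid v\text{ alive})=\frac{\mathbb P(v'\text{ alive})}{\prod_i\mathbb P(y_i\text{ alive})}.$$
The terms with $r=0$ contribute at most (3.5).

Now fix a family $y_1,\dots,y_r$ with $r\ge1$, whose intervals have lengths $k_i$. For a given animal, $v'$ has at most $N^{m-\sum k_i}$ possible labels. By (3.4) and Lemma 3.2, the conditional probabilities of the corresponding $v'$ sum to at most
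$$\frac{NT_m}{t_m}\prod_{i=1}^r\frac{Kt_{k_i}}{NT_{k_i}}\le\frac{NT_m}{t_m}\Big(\frac{\kappa K}N\Big)^r.$$
The particle $v$ has fewer than $2P$ ancestors. Summed over nonempty families, the last factor gives at most
$$(1+\kappa K/N)^{2P}-1\le\frac1{1000K}.$$
We conclude using $\psi\le K$. ∎

Populations on disjoint intervals are independent, with or without conditioning. For a tolerable tuning, each has mean at most $2\kappa N$. A run then examines at most $4\kappa^2N^2P^3$ pairs on average, so it takes polynomial expected time.

For any tuning, the total number of particles is at most
$$W=P^2(2^\Delta N)^P,$$
because an animal is determined by the states of the $\Delta$ edges at each of its vertices, listed in order of discovery. So a run never costs more than $W^2$ times a polynomial, on average.

## 4 Perfect simulation algorithm

### 4.1 Stability of the branching system

We set $\delta=W^{-2}$, and we take an odd integer $n_0=O(\log(P/\delta))$ with $Pe^{-n_0/4}\le\delta$. The *pilot* sets $t_1=1$ and does the following for $m=2,\dots,P$.

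- Run $n_0$ independent systems with the tuning $(t_1,\dots,t_{m-1},t_{m-1})$.
- Take the median of the values $Y=t_{m-1}N_{[1,m]}(\varphi)/N$ and project it on $[a^P,1]$.
- Let $t_m$ be a power of two within a factor $\sqrt2$ of the result.

**Lemma 4.1.** *The pilot takes polynomial expected time. Its output is accurate with probability at least $1-\delta$.*

*Proof.* Suppose that $t_1,\dots,t_{m-1}$ are accurate. The tuning used at step $m$ is tolerable, by Lemma 2.2(a). By (3.2), (3.5) and Lemma 2.5,
$$\mathbb EY=w_m(\varphi)\in[0.9\,T_m,T_m].$$
For $I=[1,m]$, we have
$$\mathbb E[N_I(\varphi)^2]=\sum_{v\text{ on }I}\varphi(D_v)\,\mathbb P(v\text{ alive})\,\mathbb E[N_I(\varphi)\mid v\text{ alive}].$$
Lemma 3.3 then gives $\operatorname{Var}Y\le T_m^2/1000$. So $Y\in[0.8\,T_m,1.1\,T_m]$ with probability at least $0.9$. By Hoeffding's inequality, the median lies in this interval with probability at least $1-e^{-n_0/4}$. Since $T_m\in[a^P,1]$, the value $t_m$ is then accurate.

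As $\log W$ is polynomial, so is $n_0$. A step that follows accurate values has polynomial expected cost. The opposite case has probability at most $\delta$ and multiplies the cost bound by at most $W^2$. ∎

A rare failure of the pilot must not bias the output. Given a tuning $t$ of length $P$, we define a *validation coin*. It runs a fresh pilot, and it succeeds if the result is within a factor $4$ of $t$ in each coordinate. Its success probability $\theta=\theta(t)$ is unknown, but Lemma 4.1 gives
$$\theta\ge1-\delta\ \text{ if $t$ is accurate},\qquad\theta\le\delta\ \text{ if $t$ is not tolerable}.\tag{4.1}$$

### 4.2 Ratio of the densities for regular records

We fix an admissible tuning of length $P$ and a length $m\le P$. We run the system and mark each living particle $v$ on $[1,m]$, independently, with probability $\theta\varphi(D_v)/(20\kappa N)$. The factor $\theta$ is obtained from a validation coin.

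Let $z(v)$ be the probability, given that $v$ is alive, that some other particle is marked. By (3.4),
$$\mathbb P(v\text{ is the only marked particle})=\frac{\theta\,w(D_v)\varphi(D_v)}{20\kappa\,t_mN^m}\,\big(1-z(v)\big).\tag{4.2}$$
By (3.2), the only unwanted factor is $1-z(v)$. One run of the conditional system, with its marks, tosses a coin of probability $z(v)$. Moreover, for every admissible tuning,
$$z(v)\le1/10.\tag{4.3}$$
If the tuning is tolerable, Lemma 3.3 gives $z(v)\le1.001\,T_m/(20\kappa t_m)\le 1/10$. If it is not, (4.1) gives $z(v)\le\delta W\le1/10$.

Lee, Doucet and Łatuszyński [LDŁ14] remove a factor of this kind with a Bernoulli factory. The following is a version of Huber's construction [Hub16].

**Lemma 4.2.** *From a coin of unknown probability $z\le1/10$, one can toss a coin of probability $1/(2(1-z))$. The expected numbers of input tosses and of bit operations are bounded by an absolute constant.*

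*Proof.* Draw $i\ge0$ with probability $2^{-i-1}$. It is then enough to answer yes with probability $(2z)^i$.

Let $c_1=2$ and $c_{n+1}=(1+2^{-n})c_n$, so that $c_n<5$. At stage $n=1,2,\dots$, we set $y=c_nz\le1/2$. A coin of probability $y/(1+y)$ is obtained by repeating the following step: fail with probability $1/(1+c_n)$, and otherwise toss the input coin and succeed if it succeeds. This takes at most $6$ steps on average.

While $0<i<n2^n$, decrease $i$ by one with probability $y/(1+y)$, and increase it by one otherwise. If $i=0$, answer yes. If $i\ge n2^n$, go to the next stage with probability $(1+2^{-n})^{-i}$, and otherwise answer no.

The quantity $(c_nz)^i$, set to $1$ after a yes and to $0$ after a no, is a bounded martingale. The walk has drift at least $1/3$, so stage $n$ has at most $3n2^n$ moves on average. This stage is reached with probability at most $2^{-n(n-1)/2}$. The procedure therefore has bounded expected cost, and optional stopping gives the required probability. ∎

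The procedure $\mathrm{Reg}(m)$ runs and marks the system. If exactly one particle $v$ is marked, it returns $\rho(D_v)$ with probability $1/(2(1-z(v)))$. In all other cases it fails. Summing (4.2) over labels and animals, and using (3.2), we get
$$\mathbb P(\mathrm{Reg}(m)=\rho)=2\theta\gamma_m\,\mathbb P(\rho)\,\mathbf 1\{\rho\text{ regular}\},\qquad\gamma_m=\frac1{80\kappa t_m}.\tag{4.4}$$

### 4.3 Recursion on the length

We set $\nu(m)=\max(1,m-\ell)$. By (2.4), $\nu(m')+\nu(m'')=\nu(m)$ for every type. The procedure $\mathrm{Sim}(m)$ chooses one of the following branches.

1. With probability $1/2$, toss $\nu(m)-1$ validation coins. If they all succeed, return the result of $\mathrm{Reg}(m)$. Otherwise fail.
2. For each type $\xi$, with probability $\gamma_m/(\beta\gamma_{m'}\gamma_{m''})$, call $\mathrm{Sim}(m')$ and $\mathrm{Sim}(m'')$ independently. If both succeed, extend their records to configurations $\omega',\omega''$, drawing fresh edge states when they are needed. Run the spliced search. If it produces an irregular record $\rho$ of length $m$ and type $\xi$, and $F_\rho$ occurs, return $\rho$. In all other cases fail.
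3. With the remaining probability, fail.

This is well defined. The recursive calls have smaller lengths, and by (3.3) the probabilities in the second branch sum to at most $2P^2\cdot160\kappa^4\eta<1/2$.

**Lemma 4.3.** *For every admissible tuning and every record $\rho$ of length $m\le P$,*
$$\mathbb P(\mathrm{Sim}(m)=\rho)=\theta^{\nu(m)}\gamma_m\,\mathbb P(\rho).$$
*The recursion contains fewer than $2\nu(m)$ calls to $\mathrm{Sim}$.*

*Proof.* For regular $\rho$, the formula follows from (4.4).

Let $\rho$ be irregular of type $\xi$, and suppose that the formula holds for smaller lengths. In the branch $\xi$, the law of $(\omega',\omega'')$ on the event that both calls succeed is $\theta^{\nu(m)}\gamma_{m'}\gamma_{m''}$ times the product percolation measure restricted to
$$\{|\mathcal C(\omega')|\ge m'\}\cap\{|\mathcal C(\omega'')|\ge m''\}.$$
By Lemma 2.5, this event contains $F_\rho$. So $\rho$ is returned with probability
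$$\frac{\gamma_m}{\beta\gamma_{m'}\gamma_{m''}}\cdot\theta^{\nu(m)}\gamma_{m'}\gamma_{m''}\cdot\beta\,\mathbb P(\rho)=\theta^{\nu(m)}\gamma_m\,\mathbb P(\rho).$$
The bound on the number of calls follows from the additivity of $\nu$. ∎

**Algorithm 1. Perfect simulation of a large cluster**

> Repeat
>
> &emsp; draw a tuning $t$ with the pilot
>
> &emsp; if $t$ is admissible, run $\mathrm{Sim}(P)$
>
> until a record $\rho$ is returned.
>
> Complete the cluster, drawing fresh states for the edges not read in $\rho$.

*Proof of Theorem 1.1(1) for bond percolation.* By Lemma 4.3, one round returns $\rho$ with probability $\alpha\,\mathbb P(\rho)$, where
$$\alpha=\mathbb E\big[\mathbf 1\{t\text{ admissible}\}\,\theta(t)^{\nu(P)}\gamma_P\big]$$
does not depend on $\rho$. By Lemma 4.1 and (4.1), a round succeeds with probability
$$\alpha T_P\ge\frac{(1-\delta)^{P+1}}{160\kappa}\ge\frac1{320\kappa}.$$
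The rounds are independent, so the returned record has law exactly $\pi$.

A round makes fewer than $2P$ calls to $\mathrm{Sim}$. Each call runs at most one system and, by (4.3) and Lemma 4.2, a bounded expected number of conditional systems. It tosses at most $P$ validation coins, plus one for each particle considered for marking. Each of these runs and tosses uses fresh randomness, so Wald's identity applies. All other coins have rational probabilities of polynomial bit length.

The expected cost of a round is thus polynomial when $t$ is accurate. Otherwise it is at most $W^2$ times a polynomial, and this case has probability at most $\delta=W^{-2}$. By Wald's identity again, the whole loop has polynomial expected cost.

By (2.2), $T_{P+b}/T_P\le C(P+b)^2e^{-cb}$, so completing the cluster also takes polynomial expected time. To condition on $|\mathcal C|=P$, we repeat Algorithm 1 until the cluster has this size. By Lemma 2.2(b), this takes at most $(2P)^{C_0}$ repetitions on average. ∎

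## 5 Applications

### 5.1 The cluster size distribution

*Proof of Theorem 1.1(2) for bond percolation.* We replace $\delta$ by $\min(W^{-2},\varepsilon/(10P))$ and draw one tuning. If it is not admissible, we return arbitrary values. Otherwise we run $\mathrm{Sim}(P)$ repeatedly and complete the cluster after each success. By Lemma 4.3, a run succeeds with probability $\theta^{\nu(P)}\gamma_PT_P$. It gives a cluster with exactly $P$ vertices with probability $\theta^{\nu(P)}\gamma_PZ_P$.

Suppose that the tuning is accurate. Then $\theta^{\nu(P)}\in[1-\varepsilon/10,1]$, and both probabilities are at least $(2P)^{-C_0}/(320\kappa)$. By Chebyshev's inequality, $O((2P)^{C_0}\varepsilon^{-2})$ runs estimate both with relative error $\varepsilon/2$, with probability at least $0.9$. We divide by the known number $\gamma_P$. The expected time is bounded as in Section 4.3. ∎

### 5.2 The rate of decay

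**Corollary 5.1.** *Under the assumptions of Theorem 1.1, the rate $\zeta=-\lim m^{-1}\log Z_m$ can be computed within $\varepsilon$, with probability at least $3/4$, in expected time polynomial in $1/\varepsilon$.*

*Proof.* Lemma 2.2(a) gives
$$\liminf_n n^{-1}\log Z_n\ge m^{-1}\log(pZ_m/m)\qquad\text{for all }m.$$
So the limit exists and $Z_m\le(m/p)e^{-\zeta m}$. By Lemma 2.2(b), $T_m$ has the same rate, and $\log T_m\le-\zeta m+C\log 2m$.

For the converse we split repeatedly, as is done for lattice trees and polyominoes in [JvR92, Bui22]. Let $g(n)=\log\big((9\Delta^2n)^2T_n\big)$. For $n\ge2$, the first inequality in (2.2), with $b=\lfloor n/2\rfloor$, gives $g(n)\le g(k)+g(n-k)$ for some $k$ with $k,n-k\ge n/(3\Delta)$. We split until all sizes are at most $P$ and let $n\to\infty$. This gives
$$-\zeta\le\max_{P/(3\Delta)\le m\le P}g(m)/m.$$

So, for an accurate tuning, the maximum of $m^{-1}\log t_m$ over this range is $-\zeta+O(P^{-1}\log P)$. It is enough to run the pilot with $P$ of order $\varepsilon^{-2}$. ∎

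### 5.3 Site percolation

We condition on $o$ being open. This divides $T_m$ and $Z_m$ by $p$ and leaves the conditional laws unchanged. Let $\partial X$ be the outer vertex boundary of a set $X$, and $\overline X=X\cup\partial X$.

The search now reads unread neighbouring sites other than $o$. An animal is a connected vertex set containing $o$, with all the edges between its vertices, and
$$w(A)=p^{|A|-1}(1-p)^{|\partial A|}.$$
The spare sites of a side $X$ are the sites of $\partial X$ that are not the object of a reading of that side. The number $u(\rho)$ counts the unread sites of $\partial V(\rho)$. The contacts between $X$ and $Y$ are the sites of $\overline X\cap\overline Y$.

With these definitions, Lemmas 2.1 and 2.5 and identity (3.2) have the same proofs. Four other computations used edges.

- *Lemma 2.2(a).* Adding a vertex multiplies the weight by at least $a$. A concatenation has weight at least $p\,w(A)w(B)$, because its boundary is contained in the union of the two boundaries.
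- *Lemma 2.4.* Every contact between the two sides, except $x$, is spare for one of them. A side with fewer than $2\ell$ vertices has at most $2(\Delta+1)\ell$ contacts. So the bound $L_0$ still holds.
- *Inequality (3.1).* The ratio of the weights is $p(1-p)^{-|\overline A\cap\overline B|}\le(1-p)^{-L}$.
- *Lemma 3.2.* The animal $D$ is determined by $R$ and the $x_i$. The powers of $p$ in $w(D)$ and in $w(R)\prod_iw(A_i)$ agree. Each $\overline{Q_i}$ meets the union of $\overline R$ and the other $\overline{Q_j}$ in at most $L+\Delta+1$ sites. Hence
$$|\partial R|+\sum_i|\partial Q_i|-|\partial D|=|\overline R|+\sum_i|\overline{Q_i}|-|\overline D|-r\le r(L+\Delta),$$
and the same $K$ works.

The rest of the argument uses only these statements. This proves Theorem 1.1 and Corollary 5.1 for site percolation. ∎
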